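\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}

\title{Competitive-Ratio Approximation Schemes for $\ell_p$-Norm Scheduling\\
over All Numbers of Related Machines ($p<\infty$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic online scheduling of a list of jobs on identical or uniformly related machines. The objective is the $\ell_p$-norm of the machine completion times. Known competitive-ratio approximation schemes estimate the optimal ratio for a given number of machines. They do not bound its supremum over all numbers of machines. We show that for every rational $p\in(1,\infty)$ this supremum, taken also over all speeds, is determined up to a factor $1+\eps$ by a computable finite family of speed vectors. It can therefore be computed to any accuracy, together with an algorithm that nearly attains it. For the makespan we prove the same when the total speed is at most a given multiple of the largest speed. For unrestricted speeds we compute a lower bound on the optimal makespan ratio and an algorithm that meets it up to a factor $1+\eps$, using an $\eps$-fraction of additional machines.
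\end{abstract}

\section{Introduction}

In the online-list model of scheduling there are $m$ machines with speeds $s_1,\dots,s_m$. Jobs of positive size arrive one at a time, and each must be placed on a machine for good before the next one is shown. If machine $i$ receives jobs of total size $w_i$, it finishes at time $w_i/s_i$. The \emph{cost} of a schedule is the $\ell_p$-norm of these times. Throughout, $p>1$ is rational or $p=\infty$; the latter case is the makespan. The machines are called \emph{uniformly related}, and \emph{identical} if all speeds agree. All algorithms in this paper are deterministic.

We call a finite collection $M$ of machines a \emph{system}. An online algorithm is \emph{$\rho$-competitive} on $M$ if its cost never exceeds $\rho$ times the optimal offline cost $\opt$. Let $\rho(M)$ be the infimum of the ratios achievable on $M$. The \emph{optimal competitive ratio} $\rho^*$ of a class of systems is the supremum of $\rho(M)$ over the class. The two classes of main interest are all systems of identical machines and all systems of related machines. We use the following notion of G\"unther et al.~\cite{GMMW}.

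\begin{defn}
A \emph{competitive-ratio approximation scheme} for a class of systems takes $\eps>0$ as input. It outputs a number $\rho'$ with $\rho'\le\rho^*\le(1+\eps)\rho'$ and an online algorithm that is $(1+\eps)\rho^*$-competitive on every system of the class.
\end{defn}

Megow and Wiese~\cite{MW} gave such schemes for the makespan when $m$ is fixed, and asked whether the optimal ratio over all $m$ can be approximated. Running a scheme for $m=1,2,\dots$ yields lower bounds that approach $\rho^*$, but it does not tell us when to stop. What is missing is a way to turn algorithms for few machines into equally good algorithms for many machines. We provide such a transformation. It needs no extra resources for finite $p$, and a small fraction of extra machines for the makespan.

\subsection{Related Work}

For the makespan on identical machines, $\rho^*$ lies between $1.8871$~\cite{XT} and $1.9201$~\cite{FW}. On related machines, Chen and Xiao~\cite{CX} recently showed $e\le\rho^*\le4.858$, improving the upper bound $3+\sqrt8$ of Berman et al.~\cite{BCK}. The effect of giving the online algorithm additional identical machines was studied by Azar et al.~\cite{AES}.

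Online load balancing in the $\ell_p$-norm goes back to Awerbuch et al.~\cite{AAG}. For identical machines, Avidor et al.~\cite{AAS} analyzed the greedy algorithm for all $p$ and determined $\rho^*$ for $p=2$. For related machines and finite $p$, the first constant ratio is due to Im et al.~\cite{IKPS}.

Competitive-ratio approximation schemes were first designed for jobs with release dates~\cite{GMMW}. They were carried over to the online-list model in~\cite{MW} and, independently, by Chen et al.~\cite{CYZ}. The latter scheme runs in time polynomial in $m$ for the makespan on identical machines, and it extends to $\ell_p$-norms on a constant number of unrelated machines. Both works estimate the ratio for one value of $m$ at a time.

\subsection{Our Results}

We prove the following statements. None of them restricts the number of machines.
\begin{itemize}
\item For every finite $p$ there is a competitive-ratio approximation scheme for the class of all systems of related machines, and one for the class of all systems of identical machines (Theorem~\ref{thm:lp}). In particular, both optimal ratios are computable numbers.
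\item For the makespan and every $\Gamma$, there is a scheme for the systems with $\sum_i s_i\le\Gamma\max_i s_i$ (Theorem~\ref{thm:width}).
\item For the makespan on all systems of related, or of identical, machines, we compute a number $\rho'\le\rho^*$ and a $(1+\eps)\rho'$-competitive algorithm that uses an $\eps$-fraction of additional machines (Theorem~\ref{thm:makespan}).
\end{itemize}
Thus we answer the question of~\cite{MW} for every finite $p$. For the makespan, for which it was posed, our answer needs the extra machines. Whether $\rho^*$ itself is computable in that case remains open.

The main step cuts an arbitrary, slightly enlarged system into \emph{boxes}. The total processing capacity of a box is within a constant factor of that of its fastest machine. Jobs are dealt to the boxes by a rule that only counts how many jobs of the same size came before. We show that this irrevocable choice raises the offline optimum by a factor of only $1+\eps$, at all times. Each box can then run its own online algorithm. A box may still contain unboundedly many machines, and a second step reduces it to a member of a finite family.

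Several ingredients are borrowed. Container jobs and the finite game for a fixed system come from~\cite{MW}. We also use machine configurations~\cite{HS}, linear grouping~\cite{FL} and shifting~\cite{HM}. Grouping machines by geometrically growing capacity appears in~\cite{IKPS}, and the case $p=\infty$ of Lemma~\ref{lem:lambda} is a form of the lower bound on $\opt$ used in~\cite{BCK}.

\paragraph{Outline of the paper.} Section~\ref{sec:width} treats the systems that will serve as boxes. Section~\ref{sec:general} reduces arbitrary systems to them. Section~\ref{sec:conclusion} lists what remains open.

\section{Systems of Bounded Width}\label{sec:width}

Let $\kappa=1-1/p$, where $1/\infty=0$. We describe machine $i$ by its \emph{capacity} $g_i=s_i^{1/\kappa}$. We call $w_i$ its \emph{work} and $h_i=w_i/g_i$ its \emph{height}. The cost of a schedule is then
\[
\Big(\sum_i g_ih_i^p\Big)^{1/p}\quad\text{if }p<\infty,\qquad\qquad \max_i h_i\quad\text{if }p=\infty .
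\]
Costs on disjoint sets of machines combine by $y\oplus z=(y^p+z^p)^{1/p}$, which means $\max\{y,z\}$ for $p=\infty$. The \emph{width} of a system is its total capacity divided by its largest capacity. Scaling does not affect competitive ratios, so we assume that machine~$1$ is a largest machine and $g_1=1$.

\begin{prop}\label{prop:basic}
The cost is a monotone norm of the work vector, and the following hold.
\begin{enumerate}
\item[(a)] Work $w$ on machines of total capacity $g$ costs at least $w/g^\kappa$, with equality if all heights agree.
\item[(b)] If the jobs of a schedule of cost $\Phi$ are partitioned into sets that on their own cost $\Phi_1,\Phi_2,\dots$, then $\bigoplus_j\Phi_j\le\Phi$.
\item[(c)] In a schedule of cost $\Phi$, the machines of height above $H$ hold work at most $\Phi^p/H^{p-1}$ if $p<\infty$. If $p=\infty$ and $H\ge\Phi$, there are no such machines.
\end{enumerate}
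\end{prop}
\begin{proof}
All claims are immediate for $p=\infty$. For finite $p$, (a) is H\"older's inequality, (b) is the superadditivity of $w\mapsto w^p$, and (c) follows from $\Phi^p=\sum_iw_ih_i^{p-1}$.
\end{proof}

\subsection{Restrictions at $1+\eps$ loss}

Fix a sufficiently small $\eps>0$. We will lose factors $1+O(\eps)$, with absolute implied constants, a bounded number of times, and rescale $\eps$ at the end. Every constant below can be computed from the parameters it depends on.

We say that $M$ \emph{emulates} $M'$ with \emph{stretch} $\gamma\ge1$ if the machines of $M'$ can be mapped to those of $M$ so that machine $i$ receives total capacity at most $\gamma g_i$. By Proposition~\ref{prop:basic}(a), a schedule on $M'$ can then be copied to $M$ online, and its cost grows by a factor of at most $\gamma$. If two systems emulate each other with stretch $\gamma$, competitive ratios transfer between them at a loss of $\gamma^2$.

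Fix a root $\sigma=2^{1/j}$ of $2$, with $j\in\mathbb N$ and $\sigma\le1+\eps$. We round capacities down and job sizes up to powers of $\sigma$. This loses a factor $1+O(\eps)$ and does not increase the width. A \emph{class} consists of all machines of one capacity. We put $c_\sigma=\sigma/(\sigma-1)$, so the powers of $\sigma$ up to any number $y$ sum to at most $c_\sigma y$.

Our first lemma scales a schedule down to a fraction of the machines. We will use it twice.

\begin{lemma}\label{lem:scale}
For every $\eta\in(0,1)$ there is a constant $D=D(\eta,\sigma)$ with the following property. Consider a schedule of cost $\Phi$ and total work $W$ that has $n_x$ jobs of size $x$ and uses $m_g$ machines of capacity $g$, where all capacities are at most $u$. Let $\theta\in(0,1]$ and $\Phi'=\theta^{1/p}\Phi$. Then on $\lfloor\theta m_g\rfloor$ machines of each capacity $g$ there is a schedule with at most $\theta n_x$ jobs of each size $x$, cost at most $(1+\eta)\Phi'$, and total work at least $\theta W-Du^\kappa\Phi'$.
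\end{lemma}
\begin{proof}
Put $H=\Phi'u^{-1/p}$, so that $Hu=u^\kappa\Phi'$. Discard the empty machines and those of height above $H$. By Proposition~\ref{prop:basic}(c), $\theta$ times the discarded work is at most $Hu$.

Let $\zeta=\eta/3$. For a remaining machine let $\bar w$ be its work rounded up to a power of $1+\zeta$. Call a job on it \emph{big} if its size is at least $\zeta\bar w$. The \emph{type} of the machine consists of its capacity, $\bar w$, and the multiset of its big jobs. For a given capacity and $\bar w$, the number of types is bounded in terms of $\zeta$ and $\sigma$.

Consider a type that occurs $c$ times. Take $c'=\lfloor\theta c\rfloor$ machines of its capacity and give each the big jobs of the type. If the $c$ old machines hold $n$ further jobs of size $x$, take $\lfloor nc'/c\rfloor$ of them. Distribute these further jobs by list scheduling, that is, put each on a currently least loaded one of the $c'$ machines. Every new machine has work at most $(1+\zeta)\bar w$. Hence the total cost over all types is at most $(1+\zeta)^2\Phi'\le(1+\eta)\Phi'$.

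For each type, the new work falls short of $\theta$ times the old work by at most $(1+c_\sigma\zeta)\bar w$. We sum this over all $\bar w\le(1+\zeta)Hg$ and all $g\le u$. Both sums are geometric, so the total is at most a constant times $Hu$.
\end{proof}

A system of bounded width can have many machines for two reasons. It may have many classes, or large gaps between consecutive capacities. We remove these in turn.

\begin{lemma}\label{lem:classes}
For every system $M$ of width at most $\Gamma$ there is a system $M'$ of width at most $\Gamma$, whose number of classes is bounded in terms of $\eps$ and $\Gamma$, such that $M$ and $M'$ emulate each other with stretch $1+O(\eps)$.
\end{lemma}
\begin{proof}
Choose an integer $L\ge1/\eps$ with $\sigma^L\ge1/\eps$. A class is \emph{light} if its total capacity is below $\eps/L$. List the light classes by decreasing machine capacity. Cut the list into chunks $1,\dots,t$ of total capacity in $[\eps,\eps+\eps^2)$, where the last chunk may be smaller. Every chunk but the last has more than $L$ classes.

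For $j\le t-3$, let $z_j<\eps^2$ be the smallest capacity in chunk $j+1$. Let group $j$ consist of $\lfloor\eps/z_j\rfloor$ machines of capacity $z_j$. Its total capacity lies in $[\eps-\eps^2,\eps]$. The system $M'$ arises from $M$ by replacing the light classes with these groups. It has at most $\Gamma(L+1)/\eps$ classes and no more total capacity than $M$.

Every capacity in chunk $j$ is at least $z_j/\eps$, and every capacity in chunk $j+3$ is at most $\eps z_j$. By greedy packing, chunk $j$ emulates group $j$, and group $j$ emulates chunk $j+3$, both with stretch $1+O(\eps)$. Machine~$1$ of $M'$ takes over the first three chunks with stretch at most $1+6\eps$.
\end{proof}

\begin{lemma}\label{lem:gap}
For all $\eta\in(0,1)$ and $\Gamma$ there is a constant $Z=Z(\eta,\Gamma,\sigma,p)$ with the following property. Let $M$ have width at most $\Gamma$, and let $a>b$ be consecutive capacities of $M$ with $a/b>Z$. Then there is a power of two $N$ with $1<a/(Nb)\le Z$ for which the following holds. Let $M'$ arise from $M$ by replacing, for every $g\le b$, the $m_g$ machines of capacity $g$ by $\lfloor m_g/N\rfloor$ machines of capacity $Ng$. Every $\rho$-competitive algorithm for $M'$ yields a $(1+3\eta)\rho$-competitive algorithm for $M$.
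\end{lemma}
\begin{proof}
Let $P$ be the total size of the jobs so far, including the current one. Then $P/\Gamma\le\opt\le P$. Putting all jobs on machine~$1$ is $\Gamma$-competitive, so we may assume $\rho\le\Gamma$.

We choose a small power of two $\alpha$, and then a much smaller $\beta>0$. In this proof, implied constants may depend on $\eta,\Gamma,\sigma,p$ but not on $\alpha$ or $\beta$. Let $Z=2/\beta$, and choose $N$ with $\beta a/2<Nb\le\beta a$. In both systems, a machine is \emph{upper} if its capacity is at least $a$, and \emph{lower} otherwise. Each lower machine of $M'$ stands for $N$ machines of $M$.

\emph{The instance for $M'$.} Let $T$ be the smallest power of two with $T\ge P$, and let $\tau=\alpha aT$. A job of size $x$ is classified on arrival.
\begin{itemize}
\item It is \emph{small} if $x\le\tau/N$. Small jobs of size $x$ are collected in batches of $N$. When the first job of a batch arrives, we release one job of size $Nx$.
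\item It is \emph{medium} if $\tau/N<x\le\alpha\tau$. It goes into the current container. If it does not fit, or if no container has been released for the current value of $T$, we first release a new container of size $\tau$.
\item Otherwise it is \emph{large}, and we release it unchanged.
\end{itemize}
All released sizes are powers of $\sigma$. Incomplete batches have total size at most $c_\sigma\tau$. Every container is filled to a fraction $1-\alpha$, except the last one for each value of $T$, and these have total size at most $2\tau$. So the released jobs have total size $P+O(\alpha P)\le2P$.

\emph{Its optimum.} Take an optimal schedule on $M$. The jobs that arrived while the total size was at most $\alpha P$ have total size at most $\alpha P$. Any other job that is not small has size above $\alpha^2aP/N$. On a lower machine it causes a height above $\alpha^2P/\beta$. By Proposition~\ref{prop:basic}(c) and the choice of $\beta$, the medium and large jobs on lower machines therefore have total size at most $2\alpha P$.

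Apply Lemma~\ref{lem:scale} to the small jobs on the lower machines, with $\theta=1/N$ and $u=b$, and multiply all sizes and capacities by $N$. This schedules some of the batches on the lower machines of $M'$. The cost on the lower machines grows by a factor of at most $1+\eta$. The work lost is at most $D(Nb)^\kappa P\le D\beta^\kappa P\le\alpha P$.

On each upper machine, keep the large jobs and replace the others greedily by unused batches and containers, without exceeding its old work. Either all batches and containers get placed, or each of the at most $\Gamma/a$ upper machines loses work less than $\tau$. In both cases, the released jobs that are still unscheduled have total size $O(\alpha P)$. We put them on machine~$1$. Thus the optimum on $M'$ is at most $(1+\eta)\opt+O(\alpha P)$.

\emph{The schedule on $M$.} Run the given algorithm on the released jobs. If it puts a job on an upper machine, the corresponding original jobs go to that machine. If it puts a batch on a lower machine, the jobs of the batch go to distinct machines among the $N$ represented ones. So far the cost on $M$ is at most the cost on $M'$.

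If it puts a container or a large job on a lower machine, the original jobs go to machine~$1$. For a fixed value of $T$, each such decision creates a height above $\alpha^2T/\beta$ in a schedule of cost at most $2\Gamma T$. By Proposition~\ref{prop:basic}(c) and the choice of $\beta$, these jobs have total size at most $\alpha T$. Summed over all values of $T$ this is $O(\alpha P)$.

Our cost is therefore at most $(1+\eta)\rho\,\opt+O(\alpha P)$. As $P\le\Gamma\,\opt$, the claim follows for small $\alpha$.
\end{proof}

\subsection{Online Algorithms for a Fixed System}

For the makespan, the next lemma is due to~\cite{MW}. We repeat the argument in short form, because we need it for all $p$. It does not assume that job sizes are powers of $\sigma$.

\begin{lemma}\label{lem:fixed}
Given a system $M$ whose capacities are powers of $\sigma$, we can compute a number $\rho_M\le\rho(M)$ and a $(1+\eps)\rho_M$-competitive algorithm for $M$.
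\end{lemma}
\begin{proof}
Here implied constants depend on $M$. Since the cost is a norm, a schedule of total size $P$ costs $\Theta(P)$. So changing the works by $O(\eta P)$ changes the cost by a factor $1+O(\eta)$. Let $\eta$ be small.

We modify the instance online. Let $P'$ be the total size released so far. A job of size at least $\eta^2P'$ is released itself. A smaller job goes into the current container. If there is none or the job does not fit, we first release a new container of size $\eta P'$. All released sizes are rounded up to powers of $1+\eta$. The unused space of an abandoned container is less than $\eta$ times the size of the next container, and every container has size $O(\eta P')$. Hence $P'\le(1+O(\eta))P$. Replacing the small jobs greedily by containers shows that the optimum grows by a factor $1+O(\eta)$.

The new instance is \emph{tame}: sizes are powers of $1+\eta$, each size occurs at most $\eta^{-2}+1$ times, and each job is at least $\eta^2$ times as large as every earlier job. In a tame instance, call a job \emph{relevant} if it is at least $\eta^4$ times as large as the largest job. The other jobs make up an $O(\eta)$-fraction of the total size. A \emph{configuration} records the relevant jobs and their machines, up to scaling.

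There are finitely many configurations. A configuration determines the ratio of the current cost to $\opt$ up to a factor $1+O(\eta)$, and we label it with such an estimate. It also determines which jobs may come next and which configuration each assignment leads to. All jobs that exceed the largest job by a factor of more than $\eta^{-4}$ have the same effect.

Up to a factor $1+O(\eta)$, the optimal ratio on tame instances is thus the value of a finite game in which the scheduler minimizes the largest label visited. For each threshold, delete the configurations with a larger label, and then repeatedly those from which some job forces a deleted one. This gives the value and an optimal strategy. The optimal ratio on tame instances is at most $\rho(M)$, so the lemma follows for small $\eta$.
\end{proof}

\begin{theorem}\label{thm:width}
Let $p$ be finite or infinite. Given $\eps>0$ and $\Gamma\ge1$, we can compute a finite family $\mathcal F$ of systems of width at most $\Gamma$, a number $\rho'\le\max_{M\in\mathcal F}\rho(M)$, and an online algorithm that is $(1+\eps)\rho'$-competitive on every system of width at most $\Gamma$. In particular, these systems admit a competitive-ratio approximation scheme.
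\end{theorem}
\begin{proof}
After rounding and Lemma~\ref{lem:classes}, the system has at most $n=n(\eps,\Gamma)$ classes. Apply Lemma~\ref{lem:gap} with $\eta=\eps/n^2$ as long as two consecutive capacities have a ratio above $Z$. Each application either makes a class disappear, or removes one such gap and leaves the other ratios unchanged. So there are at most $n^2$ applications, with a total loss of $1+O(\eps)$.

The final system has largest capacity $1$, total capacity at most $\Gamma$, and capacities that are powers of $\sigma$ in $[Z^{-n},1]$. Let $\mathcal F$ be the finite family of all such systems, and let $\rho'=\max_{M\in\mathcal F}\rho_M$ with $\rho_M$ from Lemma~\ref{lem:fixed}.
\end{proof}

\section{Arbitrary Systems}\label{sec:general}

Let $M$ be any system. As before, $g_1=1$, and capacities and sizes are powers of $\sigma$. Let $C(g)$ be the total capacity of the machines of $M$ with capacity at least $g$. We first show that some additional machines are affordable. We then use them to cut $M$ into boxes.

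\subsection{Additional Machines}

A \emph{$\delta$-extension} of $M$ consists of machines of $M$ and additional machines such that, for every $g$, the additional machines of capacity at least $g$ have total capacity at most $\delta C(g)$. For an integer $k$, let $M^{+k}$ arise from $M$ by adding $\lfloor m_g/k\rfloor$ \emph{duplicates} to each class of $m_g$ machines.

\begin{lemma}\label{lem:extension}
For every $k\ge1/\eps$ there is a $\delta_0=\delta_0(\eps,k)>0$ such that $M^{+k}$ emulates every $\delta_0$-extension of $M$ with stretch $1+\eps$.
\end{lemma}
\begin{proof}
View a duplicate of capacity $g$ as a bin of size $g$, and a machine of $M$ of capacity $g$ as a bin of size $\eps g$. It suffices to pack the additional machines into these bins. We do so greedily, by non-increasing capacity. Suppose that one of capacity $g$ does not fit. Then every bin of size at least $g$ is more than half full, so these bins have total size at most $2\delta_0C(g)$. Also $g\le\delta_0C(g)$.

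Consider a class of capacity $g'\ge g$. If $g'\ge g/\eps$ or the class has at least $k$ machines, it supplies bins of size at least $g$ that amount to at least $1/(2k)$ of its total capacity. The other such classes have total capacity at most $kc_\sigma g/\eps$, which is at most $C(g)/2$ for small $\delta_0$. So the bins of size at least $g$ have total size at least $C(g)/(4k)$. This is a contradiction for $\delta_0<1/(8k)$.
\end{proof}

\begin{lemma}\label{lem:duplicates}
If $p<\infty$, a schedule on $M^{+k}$ can be converted online into a schedule on $M$ whose cost is larger by a factor of at most $1+k^{-1/p}$.
\end{lemma}
\begin{proof}
Group each duplicate with $k$ machines of its class, using disjoint groups. It suffices to simulate $k+1$ identical machines, with sorted works $w_1\ge\dots\ge w_{k+1}$, on $k$ of them, with sorted works $w'_1\ge\dots\ge w'_k$. When a job is added in position $j$ of the first list, we add it in position $\min\{j,k\}$ of the second, and sort both lists again.

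This preserves $w'_j\ge w_j$ for all $j\le k$. That is clear if the job is added in one of the first $k$ positions. If a job of size $x$ is added in position $k+1$, it follows from $w'_k+x\ge\max\{w_k,w_{k+1}+x\}$.

Both lists have the same sum. So the differences $w'_j-w_j\ge0$ sum to $w_{k+1}\le k^{-1/p}\|w\|_p$, and the triangle inequality gives the claim.
\end{proof}

We now fix the constants, in this order.
\begin{itemize}
\item The integer $k$ is at least $1/\eps$, and at least $\eps^{-p}$ if $p<\infty$.
\item The number $\delta\le\min\{\eps,\delta_0/16,1/16\}$ is small enough for Lemma~\ref{lem:lambda}. We put $K=\lceil2/\delta\rceil$.
\item The integer $E$ satisfies $E\ge3c_\sigma/\eps$ and $E^\kappa\ge D/\eps$, where $D=D(\eps,\sigma)$.
\item The number $G$ satisfies $G\ge4E/\delta$, $(\delta G)^\kappa\ge1/\eps$ and $\sigma^{\delta G-1}\ge1+1/\eps$.
\end{itemize}
They depend only on $\eps$ and $p$.

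\subsection{Blocks, Levels and Local Schedules}

Sort the machines by non-increasing capacity. Machine $i$ belongs to \emph{block} $q$ if $q\ge1$ is the smallest integer with $g_1+\dots+g_i\le G^q$. Let $Q$ be the last block. No block is empty, since capacities are at most $1$. For $q<Q$, let $v_q$ be the smallest capacity in block $q$, and put $Y_q=G^q/v_q$. Then
\begin{equation}\label{eq:blocks}
C(v_q)\ge G^q/2,\qquad Y_q\ge G,\qquad Y_q\ge G\,Y_{q-1}\ \text{ if }q\ge2 .
\end{equation}

The \emph{level} of the $n$-th job of a given size is the smallest $q<Q$ with $n\le Y_q$, or $Q$ if there is no such $q$. It is known when the job arrives. We will show that the level predicts, up to one block, where the job lies in a nearly optimal schedule, whatever jobs follow.

For the analysis, fix an instance. For $q<Q$, let $\lambda_qv_q$ be the largest size of a job of level above $q$, with $\lambda_q=0$ if there is no such job. Let $\Lambda$ be the cost of a hypothetical schedule that has, for each $q<Q$, one machine of capacity $2\delta G^q$ and height $\lambda_q$. This quantity will pay for all errors caused by the indivisibility of jobs.

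\begin{lemma}\label{lem:lambda}
If $\delta$ is small enough in terms of $\eps$ and $p$, then $\opt\oplus\Lambda\le(1+\eps)\opt$.
\end{lemma}
\begin{proof}
Take an optimal schedule and some $q$ with $\lambda_q>0$. There are more than $Y_q$ jobs of size $\lambda_qv_q$, so their total size exceeds $\lambda_qG^q$. Each of them that lies beyond block $q$ is on a machine of height at least $\lambda_q$. Blocks $1,\dots,q$ have total capacity at most $G^q$. For $p=\infty$ this gives $\lambda_q\le\opt$, so $\Lambda\le\opt$ and we are done.

Let $p<\infty$, and let $W(t)$ be the work on machines of height at least $t$. The machines of height below $\lambda_q/2$ in blocks $1,\dots,q$ hold work at most $\lambda_qG^q/2$. Hence $W(\lambda_q/2)\ge\lambda_qG^q/2$. For a power of two $t$, consider all $q$ with $2t\le\lambda_q<4t$, and let $r$ be the largest of them. For these $q$,
\[
\sum_q G^q\lambda_q^p\le2^{p+1}G^r\lambda_r^p\le2^{p+2}\lambda_r^{p-1}W(t)\le8^p\,t^{p-1}W(t).
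\]
Summing over all powers of two, we have
\[
\sum_t t^{p-1}W(t)=\sum_iw_i\sum_{t\le h_i}t^{p-1}\le\frac{\opt^p}{1-2^{1-p}} .
\]
So $\Lambda^p\le2\delta\,8^p\,\opt^p/(1-2^{1-p})$, and $\Lambda\le\eps\,\opt$ for small $\delta$.
\end{proof}

We enlarge each block $q<Q$ by two groups $A_q$ and $B_q$, each of $\lceil\delta Y_q\rceil$ machines of capacity $v_q$. The total capacity of a group lies between $\delta G^q$ and $2\delta G^q$. A schedule on the enlarged blocks is \emph{local} if every job of level $\ell$ lies in one of the blocks $\ell-1$, $\ell$, $\ell+1$.

\begin{lemma}\label{lem:local}
There is a local schedule of cost $(1+O(\eps))\opt$.
\end{lemma}
\begin{proof}
We start from an optimal schedule on $M$.

First, we move the jobs of level $\ell$ that lie beyond block $\ell+1$ to $A_{\ell+1}$. We deal them out cyclically, by non-increasing size. At most $Y_\ell$ of them have the same size, and $A_{\ell+1}$ has at least $\delta GY_\ell$ machines by~\eqref{eq:blocks}. So consecutive jobs on one machine differ in size by a factor of at least $\sigma^{\delta G-1}$. The work of a machine is thus at most $1+\eps$ times its largest job. That job came from a machine of capacity at most $v_{\ell+1}$. By Proposition~\ref{prop:basic}(b), after doing this for all $\ell$ the cost is at most $(1+\eps)\opt$.

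Second, we move the jobs of level $q+1$ that lie before block $q$ to $B_q$, by list scheduling. Let $W_q$ be their total size, and $\Phi_q$ their cost on their own in the optimal schedule. They came from machines of total capacity at most $G^{q-1}$. By Proposition~\ref{prop:basic}, $W_q\le G^{(q-1)\kappa}\Phi_q$ and $\bigoplus_q\Phi_q\le\opt$.

Each of these jobs has size at most $\lambda_qv_q$. So each height in $B_q$ is at most $\lambda_q$ plus the average height in $B_q$. The heights $\lambda_q$ cost at most $\Lambda$ over all $q$. The average heights cost at most $W_q/(\delta G^q)^\kappa\le\eps\Phi_q$ on $B_q$. By the triangle inequality, the final schedule costs at most $\big((1+\eps)\opt\oplus\Lambda\big)+\eps\,\opt$. Lemma~\ref{lem:lambda} completes the proof.
\end{proof}

\subsection{Boxes}

Each box $X$ is responsible for a share $\varphi_X(\ell)$ of the jobs of level $\ell\in\{1,\dots,Q\}$. For every $t$ with $4\le t\le Q$ we create
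\[
N_t=\Big\lceil\frac{\delta Y_{t-3}}{4E}\Big\rceil\le\frac{\delta Y_{t-3}}{2E}
\]
boxes \emph{starting at $t$}. Such a box has $\varphi_X(\ell)=1/(KN_t)$ for $t\le\ell<t+K$, and $\varphi_X(\ell)=0$ otherwise. One further \emph{top box} takes what is left, so that $\sum_X\varphi_X(\ell)=1$. Its share is non-increasing in $\ell$. It equals $1$ for $\ell\le3$ and $0$ for $\ell\ge K+3$.

\emph{Machines.} For a block $r$, put $\psi_X(r)=\max\{\varphi_X(\ell):|\ell-r|\le1\}$. For $r\ge2$ we have $\psi_X(r)=\varphi_X(r-1)$ unless $X$ starts at $r$ or $r+1$. Only the top box has $\psi_X(1)>0$. Therefore
\begin{equation}\label{eq:psi}
\sum_X\psi_X(r)\le1+2/K\le1+\delta .
\end{equation}
If the enlarged block $r$ has $m_{g,r}$ machines of capacity $g$, then $X$ gets $\lfloor\psi_X(r)m_{g,r}\rfloor$ such machines. If $0<\psi_X(r)<1$, which implies $r\ge3$, then $X$ also gets a \emph{reserve} for block $r$. It consists of $E$ machines of capacity $v_{r-2}$.

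\emph{Jobs.} The $n$-th job of size $x$ and level $\ell$ is sent to a box $X$ that has so far received fewer than $\varphi_X(\ell)n$ such jobs. This box exists because the shares sum to $1$. Of the first $n$ such jobs, $X$ thus receives at most $\lceil\varphi_X(\ell)n\rceil$.

\begin{lemma}\label{lem:boxes}
Together, the boxes form a $16\delta$-extension of $M$. Each box has width at most a constant $\Gamma=\Gamma(\eps,p)$.
\end{lemma}
\begin{proof}
Only the top box and boxes starting at some $t\le r+1$ can have a reserve for block $r$. By~\eqref{eq:blocks} and the choice of $G$, their number is at most $1+\sum_{t\le r+1}N_t\le\delta Y_{r-2}/E$. Hence
\begin{equation}\label{eq:reserve}
\text{the reserves for block $r$ have total capacity at most }\delta G^{r-2}.
\end{equation}
So $A_q$, $B_q$ and the reserves for block $q+2$ consist of machines of capacity $v_q$ and have total capacity at most $5\delta G^q$. The sum over all $q$ with $v_q\ge g$ is at most $14\delta C(g)$, by~\eqref{eq:blocks}. By~\eqref{eq:psi}, the boxes use each class of each enlarged block at most $1+\delta$ times over. Among the machines of capacity at least $g$, this excess has total capacity at most $\delta(1+14\delta)C(g)\le2\delta C(g)$. This proves the first claim.

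The enlarged blocks $1,\dots,r$ have total capacity at most $2G^r$. A box starting at $t$ uses only blocks $t-1,\dots,t+K$. Its reserve for block $t-1$ has machines of capacity $v_{t-3}$, and its total capacity is at most
\[
\frac{2G^{t+K}}{N_t}+(K+2)Ev_{t-3}\le\Big(\frac{8EG^{K+3}}{\delta}+(K+2)E\Big)v_{t-3}.
\]
The top box contains machine~$1$ and has total capacity at most $2G^{K+3}+(K+3)E$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\opt_X$ be the optimal cost, on the machines of $X$, of the jobs sent to $X$. For every instance, $\bigoplus_X\opt_X\le(1+O(\eps))\opt$.
\end{lemma}
\begin{proof}
Take the local schedule of Lemma~\ref{lem:local}. Let $\Phi_r$ be its cost on block $r$, and let $n_{x,\ell,r}$ be the number of jobs of size $x$ and level $\ell$ in this block. A box $X$ receives at most
\[
\Big\lceil\varphi_X(\ell)\sum_rn_{x,\ell,r}\Big\rceil\le\sum_r\big\lceil\psi_X(r)\,n_{x,\ell,r}\big\rceil
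\]
jobs of size $x$ and level $\ell$. We can therefore attribute each of them to a block so that block $r$ gets at most $\lceil\psi_X(r)n_{x,\ell,r}\rceil$.

Fix $X$ and $r$ with $\psi=\psi_X(r)>0$, and put $\Phi_{X,r}=\psi^{1/p}\Phi_r$. If $\psi=1$, then $X$ contains a full copy of the enlarged block $r$. The attributed jobs fit there at cost at most $\Phi_{X,r}$.

Let $\psi<1$ and $u=v_{r-2}$. Block $r$ holds jobs of at most three levels, all above $r-2$. So every attributed job has size at most $\lambda_{r-2}u$, and at most $\psi\sum_\ell n_{x,\ell,r}+3$ of them have size $x$. By Lemma~\ref{lem:scale} with $\theta=\psi$, we can schedule them at cost at most $(1+\eps)\Phi_{X,r}$ on the machines that $X$ has from block $r$, except for jobs of total size at most
\[
Du^\kappa\Phi_{X,r}+3c_\sigma\lambda_{r-2}u .
\]
We put these on the reserve by list scheduling. Each height there is then at most
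\[
(1+\eps)\lambda_{r-2}+\frac{Du^\kappa\Phi_{X,r}}{Eu}.
\]
By Proposition~\ref{prop:basic}(a), the second term costs $D\Phi_{X,r}/E^\kappa\le\eps\Phi_{X,r}$ on this reserve. By~\eqref{eq:reserve}, the first term costs at most $(1+\eps)\Lambda$ on all reserves together.

Let $\Phi=\bigoplus_{X,r}\Phi_{X,r}$. By~\eqref{eq:psi} and Lemma~\ref{lem:local}, $\Phi\le(1+O(\eps))\opt$. The schedules we built for the boxes together cost at most $(1+\eps)(\Phi\oplus\Lambda)+\eps\Phi$. The claim follows from Lemma~\ref{lem:lambda}.
\end{proof}

We can now prove our main results.

\begin{theorem}\label{thm:lp}
Let $p\in(1,\infty)$ be rational. For minimizing the $\ell_p$-norm in the online-list model, there is a competitive-ratio approximation scheme for the class of all systems of related machines. There is also one for the class of all systems of identical machines.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:width} with the constant $\Gamma$ of Lemma~\ref{lem:boxes}. It gives a number $\rho'\le\rho^*$ and an algorithm that is $(1+\eps)\rho'$-competitive on every box.

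Given any system, we round it to $M$, build the boxes, send the rounded jobs to them, and run this algorithm in each box. By Lemma~\ref{lem:split}, the total cost is at most $(1+O(\eps))\rho'\opt$. By Lemmas~\ref{lem:boxes} and~\ref{lem:extension} we can copy the schedule online to $M^{+k}$, and by Lemma~\ref{lem:duplicates} from there to $M$. Each step loses a factor $1+\eps$. After rescaling $\eps$, the resulting algorithm is $(1+\eps)\rho'$-competitive on every system. In particular, $\rho^*\le(1+\eps)\rho'$.

If the machines are identical, every box consists of at most $\Gamma$ identical machines. We then take $\rho'$ and the algorithms for the boxes from Lemma~\ref{lem:fixed}, applied to these finitely many systems.
\end{proof}

\begin{theorem}\label{thm:makespan}
Let $\rho^*$ be the optimal competitive ratio for the makespan on all systems of related machines, or on all systems of identical machines. Given $\eps>0$, we can compute a number $\rho'\le\rho^*$ and an online algorithm with the following two properties on every system of the respective class.
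\begin{enumerate}
\item[(i)] It uses additional machines. For every $s$, the number of additional machines of speed at least $s$ is at most $\eps$ times the number of given machines of speed at least $s$.
\item[(ii)] Its makespan is at most $(1+\eps)\rho'$ times the optimal makespan on the given machines.
\end{enumerate}
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:lp} with $p=\infty$ and stop at $M^{+k}$. Its duplicates satisfy (i), because $k\ge1/\eps$ and speeds were rounded down.
\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

For finite $p$, the worst case of online-list scheduling on related machines already occurs, up to a factor $1+\eps$, on a computable number of machines. For the makespan, any lower bound that exceeds $(1+\eps)\rho'$ must break down once the algorithm gets an $\eps$-fraction of additional machines.

The main open question is whether these machines can be dropped. The only step of our proof that fails for $p=\infty$ is Lemma~\ref{lem:duplicates}. No simulation of that kind can work, since $k+1$ unit jobs have makespan $1$ on $k+1$ machines and makespan $2$ on $k$ machines. The question from~\cite{MW} whether the optimal makespan ratio on identical machines is monotone in $m$ also remains open.

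Finally, our family $\mathcal F$ is far too large to be examined in practice, and we obtain no new numerical bounds. It would be interesting to know how many machines are really needed to come within $\eps$ of $\rho^*$.

\end{document}
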